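# Weak-Feller Centralized Reduction of Decentralized Stochastic Control with Common Sharing Delays via Nested Young Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted decentralized stochastic control with Polish state and action spaces, where all agents share their past data on one schedule. The schedule may be a $d$-step delay, a periodic pattern, a Markovian random delay, or no sharing. The measurements have a density with respect to a product measure. We construct a centralized Markov decision process (MDP) whose actions are nested Young measures. It is weak-Feller whenever the state kernel is weakly continuous and the measurement channel is continuous in total variation. For conditionally independent measurements and nontrivial action sets, these two conditions are also necessary if continuous costs are to remain continuous under the reduction. Under these conditions, suppose that the cost is lower semicontinuous and that either the action spaces are compact, or the cost is coercive and the density positive. Then the reduction is exact, and a deterministic stationary separated policy is optimal. For compact action spaces and bounded continuous costs, finite models give near optimal policies. This extends the results of Mrani-Zentar and Yüksel to multi-step delays and weakens their hypotheses. We also show that their periodic weak-Feller theorem requires a change of topology.

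## 1 Problem Description

Consider $N$ agents. The state space $\mathbb X$ and the action spaces $\mathbb U^i$ are Polish. The measurement spaces $\mathbb Y^i$ are standard Borel, and we fix a compatible Polish topology on each. Write $\mathbb U=\prod_i\mathbb U^i$ and $\mathbb Y=\prod_i\mathbb Y^i$. Conditionally on the past,
$$x_0\sim\mu,\qquad y_t\sim Q(\cdot|x_t),\qquad x_{t+1}\sim\tau(\cdot|x_t,u_t).$$
Throughout, there are probability measures $\psi^i$ on $\mathbb Y^i$ and a Borel function $h\ge0$ such that
$$Q(dy|x)=h(x,y)\psi(dy),\qquad \psi=\psi^1\otimes\cdots\otimes\psi^N.\tag{1}$$
The function $h$ need not factorize, so the measurement noises may be correlated.

A team policy $\gamma\in\Gamma$ consists of Borel maps $u^i_t=\gamma^i_t(I^C_t,y^i_{[0,t]},u^i_{[0,t-1]})$, where $I_t^C$ is the common information. For a Borel cost $c:\mathbb X\times\mathbb U\to[0,\infty)$ and $\beta\in(0,1)$, put
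$$J(\gamma)=\sum_{t\ge0}\beta^tE^\gamma[c(x_t,u_t)],\qquad J^*=\inf_{\gamma\in\Gamma}J(\gamma).$$

**Assumption 1.1.** The kernel $\tau$ is weakly continuous in $(x,u)$, and $Q$ is continuous in $x$ under total variation.

**Assumption 1.2.** The cost $c$ is lower semicontinuous, and one of the following holds.

- (a) $\mathbb U$ is compact.
- (b) $h>0$, and for each $i$ we have $c(x,u)\ge\kappa^i(u^i)$, where $\kappa^i\ge0$ has compact sublevel sets.

For conditionally independent channels $Q^i$, Assumption 1.1 implies (1). Take $\psi^i=\sum_{n\ge1}2^{-n}Q^i(\cdot|x^n)$ for a dense sequence $(x^n)$.

### 1.1 Information structures

A *clock* is a Markov chain $(\theta_t)$ on a countable set $\Theta$, with transition matrix $\Pi$ and fixed initial state $\theta_0$. It is independent of $x_0$ and of the system noises. It carries a *lag* $\ell:\Theta\to\mathbb Z_+$ with $\ell(\theta_0)=0$, and with $\ell(\theta')\le\ell(\theta)+1$ whenever $\Pi(\theta,\theta')>0$. Thus $m_t=t-\ell(\theta_t)$ is nondecreasing. The common information is
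$$I^C_t=\big(\theta_{[0,t]},\,y_{[0,m_t-1]},\,u_{[0,m_t-1]}\big).$$
Our results hold for every clock, including the following.

1. *$d$-step delayed sharing:* $\ell(\theta_t)=\theta_t=\min(t,d-1)$.
2. *$K$-step periodic sharing:* $\ell(\theta_t)=\theta_t=t\bmod K$.
3. *Random sharing:* the lag returns to zero with a given probability, and otherwise grows by one.
4. *No sharing:* $\ell(\theta_t)=\theta_t=t$.

## 2 Literature Review and Contributions

### 2.1 Literature review

Witsenhausen [2] asserted that, under delayed sharing, the common information can be replaced by a conditional law of the delayed state. Varaiya and Walrand [3] confirmed this for delay one and refuted it for delay two. Periodic sharing was treated in [4]. For finite spaces, Nayyar, Mahajan and Teneketzis [5, 6] gave dynamic programs for arbitrary delays. The second structural result of [5] uses a delayed predictor together with partially evaluated past prescriptions. Our state is a relaxed version of that statistic.

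For general spaces, Yüksel [7] gave a dynamic program and existence results for sequential teams. Saldi [8] developed the common information approach for static teams. Charalambous, Guvercin and Djouadi [9] recently studied delayed sharing through finite horizon best-response dynamic programs, with existence theorems for finite spaces.

The closest work is that of Mrani-Zentar and Yüksel [1]. Their weak-Feller results assume a compact state space and conditionally independent measurements whose densities are continuous in the state. Theorem 4.1 there treats delay one with weakly continuous $\tau$. Theorem 4.2 there treats periodic sharing with finite action sets and with $\tau$ continuous in total variation. Delays $d\ge2$ are not covered. We know of no earlier weak-Feller reduction with compact action sets for such delays in general spaces.

Several ingredients come from other settings. For one agent, Assumption 1.1 is the filter continuity condition of Feinberg, Kasyanov and Zgurovsky [10]; see also [11]. Condition (1) goes back to Milgrom and Weber [12]. Iterated spaces of measures and their transport metrics are the nested distributions of Pflug and Pichler [13, 14]; see [15] for their general theory, and [16] for a related topology that preserves conditional independence. Here we apply them to prescriptions that are extended at one end while being revealed at the other.

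### 2.2 Main contributions

1. **Weak-Feller regularity for every clock.** Under Assumption 1.1 the reduced kernel is weak-Feller. If $\mathbb U$ is compact, a single compact action space can be used. For conditionally independent channels and nontrivial action sets, we prove a converse (Theorem 4.1).

2. **Exactness and stationarity.** Under Assumptions 1.1 and 1.2, the MDP has value $J^*$. The original problem has an optimal policy that is separated, stationary and deterministic (Theorem 4.2).

3. **Periodic sharing.** We remove the finite action sets, the compact state space, the conditional independence and the total variation continuity of $\tau$ required in [1] (Corollary 4.1). Example 4.1 shows that [1, Theorem 4.2] fails in the topology in which it is stated. The existence conclusion drawn from it is recovered here.

4. **Approximation.** Under Assumption 1.1, with $\mathbb U$ compact and $c$ bounded and continuous, finite models yield near optimal deterministic policies for every clock (Theorem 4.3).

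### 2.3 Notation and preliminaries

The space $\mathcal P(E)$ of probability measures on $E$ has the weak topology. For a kernel $R$ and a function $g$, $Rg$ denotes the integral of $g$ under $R$. The kernel is *weak-Feller* if $Rg$ is continuous for every bounded continuous $g$. Functions $g_n$ *converge continuously* to $g$ if $s_n\to s$ implies $g_n(s_n)\to g(s)$.

We use four known results.

**(F1)** On standard Borel spaces, conditional laws can be chosen jointly Borel in the measure and the conditioning variable [17, Proposition 7.27]. Every Borel kernel can be sampled by a Borel function of its argument and an independent uniform variable [18, Lemma 3.22].

**(F2)** [19, Theorem 4.1]. Consider a Borel MDP whose feasible sets $A(s)$ have a Borel graph and a Borel selector. Let the kernel be weak-Feller and the cost nonnegative and lower semicontinuous. Suppose that, whenever $s_n\to s$ and $a_n\in A(s_n)$ have bounded costs, $(a_n)$ has a limit point in $A(s)$. Then the value iterates $V_n$, started from $V_0=0$, are lower semicontinuous and their defining minima are attained. They increase to the discounted value $V$. The function $V$ solves the optimality equation, and a Borel selector attains the minimum in it.

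**(F3)** [20]. Let $S$ be standard Borel. If all sections of a Borel set $D\subset S\times[0,1]^n$ have positive Lebesgue measure, then $D$ contains the graph of a Borel map on $S$.

**(F4)** [21, Theorem 3.5]. If $\nu_n\to\nu$ weakly and uniformly bounded Borel functions $g_n$ converge continuously to $g$, then $\int g_n\,d\nu_n\to\int g\,d\nu$.

## 3 Formulation as a Centralized MDP

### 3.1 Nested Young measures as actions

**Definition 3.1.** Let $\Xi^i_0=\{*\}$ and
$$\Xi^i_{k+1}=\big\{a\in\mathcal P(\mathbb Y^i\times\mathbb U^i\times\Xi^i_k):\ \text{the }\mathbb Y^i\text{-marginal of }a\text{ is }\psi^i\big\}.$$
Elements of $\Xi_k^i$, and of $\Xi_k=\prod_i\Xi^i_k$, are *plans of length $k$*. The *truncation* $T:\Xi^i_{k+1}\to\Xi^i_k$ is constant for $k=0$. For $k\ge1$, $Ta$ is the image of $a$ under $(y,u,a')\mapsto(y,u,Ta')$.

A plan is thus the joint law of the first measurement, the first action and the remaining plan. The space $\Xi_1^i$ is the Young measure space of [1]. By induction, $\Xi^i_k$ is Polish, and it is compact if $\mathbb U^i$ is. The map $T$ is continuous and affine. Appending a fixed last action defines a continuous right inverse of $T$. Operations on team plans act agent by agent, and $a(dy,du,da')$ denotes the product of the measures $a^i$.

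A *rule* of length $k$ for Agent $i$ is a tuple $f=(f_1,\dots,f_k)$ of Borel maps $f_j(e_1,\dots,e_j)\in\mathbb U^i$. Here $e_j=(y_j,v_j)$, and the *seed* $v_j$ lies in a finite-dimensional unit cube. Under the *reference law*, all these variables are independent, $y_j\sim\psi^i$, and $v_j$ is uniform. A rule is *pure* if it ignores the seeds.

Fixing the first argument and dropping $f_1$ gives a shorter rule $f|e_1$. Freezing all seeds at $v$ gives a pure rule $f\langle v\rangle$. The plan of $f$ is defined recursively by $[\emptyset]=*$ and
$$[f]=\text{the reference law of }\big(y_1,\ f_1(e_1),\ [f|e_1]\big).\tag{2}$$
In a team rule, each agent has its own seeds. We record four properties.

**(P1)** We have $T[f]=[(f_1,\dots,f_{k-1})]$. Rules that agree almost everywhere have the same plan. If $f$ is jointly Borel in a parameter, then $[f]$ is Borel in that parameter. All three statements follow by induction and Fubini's theorem.

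**(P2)** If $f$ is pure and $[g]=[f]$, then $g=f$ almost everywhere. Indeed, sampling successively from $[g]$ recovers the reference law of $(y_j,g_j)_{j\le k}$. This law is therefore carried by the graph of $f$.

**(P3)** There is a rule $G(a)$, jointly Borel in $a$ and with seeds in $[0,1]$, such that $[G(a)]=a$. To construct it, use (F1) to sample $(u,a')$ from $a$ given $y_1$, and continue with $G(a')$. We write $a\langle v\rangle=[G(a)\langle v\rangle]$, and denote the last component of $G(a)\langle v\rangle$ by $\varphi(a,v;\cdot)$.

**(P4)** Let $f$ be pure and $Ta=[f]$. Then $T(a\langle v\rangle)=[f]$ for almost every $v$. For every $v$ with this property,
$$a\langle v\rangle=\big[(f,\varphi(a,v;\cdot))\big].$$
This follows from (P1), (P2) and Fubini's theorem.

The next lemma realizes any extension of a plan without altering the earlier actions.

**Lemma 3.1.** Let $f$ be a rule of length $k$ and let $Ta=[f]$. There is a rule $g$ of length $k+1$, using the seeds of $f$ and additional seed coordinates, such that $[g]=a$ and $g_j=f_j$ for $j\le k$.

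**Proof.** It suffices to treat one agent. For $j\ge1$ and $b\in\Xi^i_{j+1}$, let $(y,u,b')\sim b$ and disintegrate $b'$ given $(y,u,Tb')$. By (F1) there is a Borel map $K_j$ such that
$$(y,u,K_j(b,y,u,\xi,w))\sim b$$
whenever $(y,u,\xi)\sim Tb$ and $w$ is an independent uniform variable. On the Borel set where $TK_j\ne\xi$, which is null for each $b$, redefine $K_j$ using the right inverse of $T$. Then $TK_j=\xi$ everywhere.

Add a coordinate $w_j$ to each seed, and put
$$b_0=a,\qquad b_j=K_{k+1-j}\big(b_{j-1},\,y_j,\,f_j(e_{[1,j]}),\,[f|e_{[1,j]}],\,w_j\big),\quad 1\le j\le k.$$
Then $Tb_j=[f|e_{[1,j]}]$ identically. Let $g_{k+1}=G(b_k)_1(y_{k+1},w_{k+1})$.

We claim that fixing the first $j$ arguments of $g$ leaves a rule with plan $b_j$. For $j=k$ this is (P3). If it holds for $j$, then the plan left by fixing $j-1$ arguments is the law of $(y_j,f_j,b_j)$. Since $(y_j,f_j,[f|e_{[1,j]}])\sim Tb_{j-1}$, that law is $b_{j-1}$. The case $j=0$ gives $[g]=a$. ∎

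### 3.2 The centralized MDP

For $z\in\mathcal P(\mathbb X)$ define
$$p(z,y)=\int h(x,y)z(dx),\qquad B(z,y)(dx)=\frac{h(x,y)z(dx)}{p(z,y)},\qquad F(z,y,u)=\int\tau(\cdot|x,u)B(z,y)(dx).$$
Set $B(z,y)=z$ if $p(z,y)\notin(0,\infty)$. The predictor is given by $Z_0=\mu$ and $Z_{t+1}=F(Z_t,y_t,u_t)$.

For $a\in\Xi_{k+1}$, the measure $P_{z,a}=p(z,y)\,a(dy,du,da')$ is a probability measure. Sharing the data of one time step is described by the kernel $R$ from $\mathcal P(\mathbb X)\times\Xi_{k+1}$ to $\mathcal P(\mathbb X)\times\Xi_k$:
$$Rg(z,a)=\int g\big(F(z,y,u),a'\big)\,dP_{z,a}.\tag{3}$$
The expected cost of the last action of a plan is given by
$$c_1(z,a)=\iint c(x,u)B(z,y)(dx)\,dP_{z,a},\qquad c_{k+1}=Rc_k.$$

**Definition 3.2.** The state space $\mathbb S$ is the disjoint union of the sets $\{\theta\}\times\mathcal P(\mathbb X)\times\Xi_{\ell(\theta)}$. The initial state is $s_0=(\theta_0,\mu,*)$. At $s=(\theta,z,\xi)$, the feasible actions, cost and kernel are
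$$A(s)=\{a\in\Xi_{\ell(\theta)+1}:Ta=\xi\},\qquad \tilde c(s,a)=c_{\ell(\theta)+1}(z,a),$$
$$\eta g(s,a)=\sum_{\theta':\,\Pi(\theta,\theta')>0}\Pi(\theta,\theta')\,\big(R^{\,\ell(\theta)+1-\ell(\theta')}g(\theta',\cdot)\big)(z,a).\tag{4}$$

Now fix $\gamma\in\Gamma$. Given $I^C_t$, successive substitution expresses $u^i_r$ as a function of $y^i_{[m_t,r]}$ for $m_t\le r\le t$. This defines a pure team rule $f^{(t)}$, jointly Borel in $I_t^C$. Put
$$a_t=[f^{(t)}],\qquad \xi_t=Ta_t,\qquad s_t=(\theta_t,Z_{m_t},\xi_t).$$
The state $s_t$ is determined by $I_t^C$ and $\gamma_0,\dots,\gamma_{t-1}$. A policy can therefore be defined recursively in terms of $s_t$.

**Theorem 3.1.** For every $\gamma\in\Gamma$, we have $a_t\in A(s_t)$ and, almost surely,
$$E[c(x_t,u_t)|I^C_t]=\tilde c(s_t,a_t),\qquad P(s_{t+1}\in\cdot\,|I^C_t)=\eta(\cdot|s_t,a_t).$$

**Proof.** First condition on the whole clock path. Write $m=m_t$, $k=t-m$ and $\mathcal G_r=\sigma(y_{[0,r-1]})$. Actions are now functions of current and past measurements, so $\sigma(I^C_t)=\mathcal G_m$. By induction and Bayes' rule, the law of $(x_r,y_r)$ given $\mathcal G_r$ is $Z_r(dx)h(x,y)\psi(dy)$.

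For $0\le j\le k+1$, let $b_j=[f^{(t)}|y_{[m,m+j-1]}]$. This is $\mathcal G_{m+j}$-measurable, and $b_0=a_t$. By (2) and (3), for $j\le k$, the conditional law of $(Z_{m+j+1},b_{j+1})$ given $\mathcal G_{m+j}$ is $R(\cdot|Z_{m+j},b_j)$. Also $E[c(x_t,u_t)|\mathcal G_t]=c_1(Z_t,b_k)$. Iterated conditioning gives the cost identity.

With $r=m_{t+1}-m_t$, we have $s_{t+1}=(\theta_{t+1},Z_{m+r},b_r)$. Its last two coordinates have conditional law $R^r(\cdot|Z_m,a_t)$. Finally, average over the clock path. Given $I_t^C$, the law of $\theta_{t+1}$ is $\Pi(\theta_t,\cdot)$, which gives (4). ∎

## 4 Weak-Feller Property, Existence of Optimal Policies, and Approximations

### 4.1 Weak-Feller property

**Theorem 4.1.** The following hold for every clock.

1. Under Assumption 1.1, $\eta$ is weak-Feller on $\{(s,a):a\in A(s)\}$. Moreover, $\tilde c$ is bounded and continuous if $c$ is, and lower semicontinuous if $c$ is.
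2. If $\mathbb U$ is compact, then $A(\cdot)$ is compact-valued and continuous. There are also a compact metric space $\Omega$ and a continuous map $\Lambda$ on $\mathbb S\times\Omega$ such that $\Lambda(s,\Omega)=A(s)$ for all $s$.
3. Suppose that $Q(\cdot|x)=\bigotimes_iQ^i(\cdot|x)$ and that each $\mathbb U^i$ has at least two points. If $\eta$ is weak-Feller and $\tilde c$ is continuous for every bounded continuous $c$, then Assumption 1.1 holds.

**Proof.** See Section 6.1.

### 4.2 Equivalence and existence of stationary optimal policies

Let $V$ be the discounted value function of the MDP. Put $H=\tilde c+\beta\eta V$. For $s=(\theta,z,\xi)$, the number $H(s,a)$ depends only on $(\theta,z,a)$, and we also write it as $H_\theta(z,a)$.

**Theorem 4.2.** Let Assumptions 1.1 and 1.2 hold. For every clock,
$$J^*=V(s_0),\qquad V(s)=\min_{a\in A(s)}H(s,a),$$
and value iteration from zero increases to $V$. There are Borel maps $\phi^i$, independent of $t$ and $\mu$, such that the deterministic policy
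$$u^i_t=\phi^i\big(s_t,\,y^i_{[m_t,t]}\big)\tag{5}$$
is optimal in $\Gamma$. If $\mathbb U$ is compact and $c$ is bounded and continuous, then $V$ is bounded and continuous.

**Proof.** *Step 1: Dynamic programming.* The graph of $A$ is closed, and the right inverse of $T$ is a selector. The limit point condition in (F2) follows from compactness of $\Xi_k$ in case (a), and from Lemma 6.2 in case (b). By Theorem 4.1(1), (F2) applies. We obtain $V_n\uparrow V$, the optimality equation, and a Borel minimizer $\alpha(s)$.

If $\mathbb U$ is compact and $c$ is bounded and continuous, Theorem 4.1 and Berge's maximum theorem show that each $V_n$ is continuous. The convergence is then uniform, so $V$ is continuous.

By Theorem 3.1, every $\gamma\in\Gamma$ satisfies
$$E\,V_{n+1}(s_t)\le E\,c(x_t,u_t)+\beta E\,V_n(s_{t+1}).$$
Hence $V_n(s_0)\le J(\gamma)$ for all $n$, and $V(s_0)\le J^*$.

*Step 2: Freezing seeds does not increase the value on average.* Let $\mathcal C_k$ be the class of Borel functions $g:\mathcal P(\mathbb X)\times\Xi_k\to[0,\infty]$ such that
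$$g(z,[f])\ge\int g\big(z,[f\langle v\rangle]\big)\,dv$$
for every $z$ and every team rule $f$ of length $k$. This class is closed under countable nonnegative combinations and increasing limits. By Fubini's theorem, $c_1\in\mathcal C_1$.

The kernel $R$ maps $\mathcal C_k$ into $\mathcal C_{k+1}$. Indeed, for $g\in\mathcal C_k$,
$$Rg(z,[f])=\iint p(z,y)\,g\big(F(z,y,f_1(y,v_1)),\,[f|(y,v_1)]\big)\,\psi(dy)\,dv_1.$$
Apply the inequality for $g$ to the rule $f|(y,v_1)$, and use $(f|(y,v_1))\langle v'\rangle=f\langle v_1,v'\rangle|y$. The resulting lower bound is $\int Rg(z,[f\langle v\rangle])\,dv$.

Next let $g\in\mathcal C_{k+1}$, and suppose that $\bar g(z,\xi)=\min_{Ta=\xi}g(z,a)$ is attained and Borel. Then $\bar g\in\mathcal C_k$. To see this, fix $z$ and $f$. By Lemma 3.1, a minimizer at $(z,[f])$ equals $[\hat f]$ for some rule $\hat f$ that extends $f$ using additional seeds $w$. Since $T[\hat f\langle v,w\rangle]=[f\langle v\rangle]$,
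$$\bar g(z,[f])=g(z,[\hat f])\ge\iint g\big(z,[\hat f\langle v,w\rangle]\big)\,dw\,dv\ge\int\bar g\big(z,[f\langle v\rangle]\big)\,dv.$$

Induction using (4) now gives $V_n(\theta,\cdot)\in\mathcal C_{\ell(\theta)}$ for all $n$ and $\theta$. Therefore $V(\theta,\cdot)\in\mathcal C_{\ell(\theta)}$ and $H_\theta\in\mathcal C_{\ell(\theta)+1}$. Taking $f=G(a)$ yields
$$H_\theta(z,a)\ge\int H_\theta(z,a\langle v\rangle)\,dv.\tag{6}$$

*Step 3: A pure minimizer.* Call $s=(\theta,z,\xi)$ pure if $\xi$ is the plan of a pure rule. For such $s$, (P4) gives $\alpha(s)\langle v\rangle\in A(s)$ for almost every $v$. Hence $H(s,\alpha(s)\langle v\rangle)\ge V(s)$ for almost every $v$. By (6), the average of the left side is at most $V(s)$. Equality therefore holds almost everywhere, trivially so if $V(s)=\infty$.

On each of the countably many components of $\mathbb S$, consider the Borel set
$$D=\{(s,v):\ \alpha(s)\langle v\rangle\in A(s),\ \ H(s,\alpha(s)\langle v\rangle)=V(s)\}.$$
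The states whose section has measure one form a Borel set $\mathbb S^\circ$, which contains every pure state. By (F3) there is a Borel map $v(s)$ with $(s,v(s))\in D$ on $\mathbb S^\circ$. Set $v(s)=0$ elsewhere, and define
$$\phi^i(s,\cdot)=\varphi^i(\alpha(s),v(s);\cdot).$$

*Step 4: Verification.* Let $\gamma$ be the policy (5). Every $s_t$ is pure by construction, so (P4) gives $a_t=\alpha(s_t)\langle v(s_t)\rangle$. Thus $H(s_t,a_t)=V(s_t)$. By Theorem 3.1,
$$V(s_0)=\sum_{t<n}\beta^tE\,c(x_t,u_t)+\beta^nE\,V(s_n).$$
Since $V\ge0$, it follows that $J(\gamma)\le V(s_0)\le J^*$. ∎

**Corollary 4.1 (periodic sharing).** Consider the MDP with state space $\mathcal P(\mathbb X)$, action space $\Xi_K$, kernel $R^K$, discount factor $\beta^K$ and cost $\sum_{j<K}\beta^jc_{j+1}(z,T^{K-1-j}a)$. Under Assumption 1.1 it is weak-Feller. If Assumption 1.2 also holds, its value at $\mu$ is the optimal cost under $K$-step periodic sharing, and some optimal policy has the form
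$$u^i_{qK+r}=\phi^i_r\big(Z_{qK},\,y^i_{[qK,qK+r]}\big),\qquad 0\le r<K.$$

**Proof.** The kernel $R$ is weak-Feller by Section 6.1, and hence so is $R^K$. Between sharing times, $\xi_{t+1}=a_t$. The $K$ feasible actions of a period are therefore exactly the successive truncations of one $a\in\Xi_K$. So this MDP is that of Definition 3.2 observed at the times $qK$. Apply Theorem 4.2, noting that under (5) the state $s_{qK+r}$ is a Borel function of $r$ and $Z_{qK}$. ∎

**Remark 4.1.** If $\tau$ is continuous in total variation, Theorem 4.2 needs no continuity of the channel in (1). The map $x\mapsto h(x,\cdot)\in L^1(\psi)$ is Borel. It is therefore continuous for a finer Polish topology on $\mathbb X$ with the same Borel sets [22, Theorem 13.11]. Assumption 1.1 holds in that topology, and Assumption 1.2 is preserved.

### 4.3 Examples

In the first two examples, $\mathbb U^i=\{0,1\}$, $\mathbb Y^i=[0,1]$, $\psi^i$ is Lebesgue measure and $h\equiv1$. Let $r_n(y)$ be the $n$th binary digit of $y$.

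**Example 4.1 (stagewise Young convergence is insufficient).** In [1, Definition 3.2], a tuple of randomized prescriptions converges if each component converges in the Young topology for each fixed value of the earlier actions. Take $N=1$, $K=2$, $\mathbb X=\{0,1\}$ and $x_{t+1}=u_t$. All hypotheses of [1, Theorem 4.2] hold. Consider the prescriptions
$$u_0=r_n(y_0),\qquad u_1=u_0+r_n(y_0)\pmod 2.$$
Then $u_1=0$, so the next predictor is $\delta_0$ for every $n$.

The first prescription converges to a fair coin. So does the second, for each fixed $u_0$. Under the limit prescriptions, the next predictor is $\delta_0$ or $\delta_1$ with equal probability. The kernel is therefore not weak-Feller on the compact space of randomized prescriptions used in [1].

**Example 4.2 (joint laws are insufficient under delayed sharing).** One might instead describe the pending rules by the joint laws of measurements and actions. Take $N=2$ and $d=3$. Let $x_t=(u^1_{t-1},u^1_{t-2})$ with $x_0=(0,0)$, and let the cost be $\mathbf 1\{u^2_t\ne u^1_{t-2}\}$. At time $2$, compare two pending rules for Agent 1:
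$$(u^1_0,u^1_1)=(0,r_n(y^1_0))\qquad\text{and}\qquad(u^1_0,u^1_1)=(0,r_n(y^1_1)).$$
At time $3$, Agent 2 knows $y^1_0$ but not $y^1_1$. The values of the two states are thus $0$ and $\beta/2$ for every $n$. Yet the two joint laws of $(y^1_0,u^1_0,y^1_1,u^1_1)$ have the same weak limit. The value function has no continuous extension to the weak closure of the joint laws.

**Example 4.3 (linear models).** Consider Euclidean spaces, linear dynamics with arbitrary additive i.i.d. noise, and linear measurements with jointly nondegenerate Gaussian noise. Let $c(x,u)=x^\top M_1x+u^\top M_2u$, with $M_1\succeq0$ and $M_2\succ0$. With standard Gaussian $\psi$, condition (1) and Assumptions 1.1 and 1.2(b) hold. Theorem 4.2 gives a stationary deterministic optimal policy for every delay $d$.

### 4.4 Finite approximations of the centralized MDP

Let $\mathbb U$ be compact, and take $\Omega$ and $\Lambda$ from Theorem 4.1. Choose increasing finite sets $\mathbb S_n\subset\mathbb S$ and $\Omega_n\subset\Omega$ with dense unions. Let $q_n:\mathbb S\to\mathbb S_n$ be a Borel nearest point map.

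The $n$th finite model has states $\mathbb S_n$, actions $\Omega_n$ and cost $\tilde c(s,\Lambda(s,\omega))$. Its transition law is the image of $\eta(\cdot|s,\Lambda(s,\omega))$ under $q_n$. Let $W_n$ be its value function and $\omega_n(\cdot)$ an optimal stationary policy. Put $\alpha_n(s)=\Lambda(s,\omega_n(q_ns))$.

For a sequence $\mathbf v=(v_t)$ with $v_t\in[0,1]^{N(t+1)}$, define a deterministic policy $\gamma^{n,\mathbf v}\in\Gamma$ by
$$u^i_t=\varphi^i\big(\alpha_n(s_t),v_t;\,y^i_{[m_t,t]}\big),$$
using only the first $N(\ell(\theta_t)+1)$ coordinates of $v_t$.

**Theorem 4.3.** Let Assumption 1.1 hold, let $\mathbb U$ be compact, and let $c$ be bounded and continuous. Draw the coordinates of $\mathbf v$ independently and uniformly before the system starts. Then, for every clock,
$$\int\big|J(\gamma^{n,\mathbf v})-J^*\big|\,d\mathbf v\to0.$$

**Proof.** *Step 1: Values.* If $s_n\to s$, then $q_ns_n\to s$. Suppose that the $j$th value iterates of the finite models, composed with $q_n$, converge continuously to $V_j$. By Theorem 4.1 and (F4), the expressions minimized at the next iteration converge continuously in $(s,\omega)$. Since $\Omega$ is compact and the sets $\Omega_n$ become dense, the minima converge continuously to $V_{j+1}$.

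All $j$th iterates are within $\beta^j\|c\|_\infty/(1-\beta)$ of their limits. Hence $W_n\circ q_n\to V$ continuously.

*Step 2: Actions.* Let $\varepsilon_n(s)=H(s,\alpha_n(s))-V(s)$. These functions are nonnegative and uniformly bounded. Let $s_n\to s$, and take any subsequence along which $\omega_n(q_ns_n)\to\omega$. Passing to the limit in the finite optimality equations by (F4) gives $V(s)=H(s,\Lambda(s,\omega))$. Since $H$, $V$ and $\Lambda$ are continuous, $\varepsilon_n(s_n)\to0$ along that subsequence. By compactness of $\Omega$, it follows that $\varepsilon_n\to0$ uniformly on compact sets.

*Step 3: Performance.* The state $s_t$ is pure and independent of $v_t$. By (P4), $a_t=\alpha_n(s_t)\langle v_t\rangle$ almost surely. Theorems 3.1 and 4.2, telescoping, and (6) give
$$\int\big(J(\gamma^{n,\mathbf v})-J^*\big)\,d\mathbf v=\sum_t\beta^tE\big[H(s_t,a_t)-V(s_t)\big]\le\sum_t\beta^tE\,\varepsilon_n(s_t).$$
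The integrand on the left is nonnegative.

For compact $C\subset\mathbb S$, the set $\{\eta(\cdot|s,\Lambda(s,\omega)):s\in C,\ \omega\in\Omega\}$ is compact, hence tight. By induction on $t$, the laws of $s_t$ under all policies form a tight family. Thus $E\,\varepsilon_n(s_t)\to0$ for each $t$, and dominated convergence completes the proof. ∎

## 5 Conclusion

With nested plans as actions, every common sharing schedule is described by powers of the one-step kernel $R$. Under (1), the continuity conditions of the single-agent theory then suffice for a weak-Feller reduction. Under Assumption 1.2, the randomization introduced by this relaxation can be removed while keeping stationarity. We have not treated agent-dependent delays, measurements that violate (1), average costs, or rates of approximation.

## 6 Appendix

### 6.1 Proof of Theorem 4.1

**Lemma 6.1.** Let $Q$ be continuous in total variation. Then $z\mapsto p(z,\cdot)$ is continuous into $L^1(\psi)$. For $k\ge1$, the law of $(B(z,y),u,a')$ under $P_{z,a}$ is weakly continuous in $(z,a)\in\mathcal P(\mathbb X)\times\Xi_k$.

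**Proof.** Metrize $\mathcal P(\mathbb X)$ by the norm $\|\nu\|=\sup\{|\int g\,d\nu|:|g|\le1,\ \mathrm{Lip}(g)\le1\}$. Let $(z_n,a_n)\to(z,a)$. By Skorokhod's theorem, choose $X_n\sim z_n$ and $X\sim z$ with $X_n\to X$ almost surely. Put
$$\Delta_n(y)=E|h(X_n,y)-h(X,y)|+E\big[h(X,y)\,(2\wedge d(X_n,X))\big].$$
By Fubini's theorem and dominated convergence,
$$\int\Delta_n\,d\psi=E\|h(X_n,\cdot)-h(X,\cdot)\|_{L^1(\psi)}+E[2\wedge d(X_n,X)]\to0.$$

Write $p_n,b_n$ and $p,b$ for the values of $p,B$ at $(z_n,y)$ and $(z,y)$. For almost every $y$, we have $\|p_nb_n-pb\|\le\Delta_n$. Hence $|p_n-p|\le\Delta_n$, which proves the first claim, and $p\|b_n-b\|\le2\Delta_n$. For any $1$-Lipschitz function $\Phi$ with $|\Phi|\le1$, it follows that
$$\sup_{u,a'}\big|p_n\Phi(b_n,u,a')-p\,\Phi(b,u,a')\big|\le3\Delta_n(y).$$

All the measures $a_n$ and $a$ have $y$-marginal $\psi$. It therefore remains to show that $\int p\,\Phi(b,u,a')\,d(a_n-a)\to0$. Replacing $p$ by $p\wedge M$ changes this integral by at most $2\int(p-M)^+d\psi$.

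By Lusin's theorem, $p\wedge M$ and $b$ are continuous on a closed set $C$ with $\psi(C^c)<\epsilon$. Extend the integrand from $C\times\mathbb U\times\Xi_{k-1}$ to a continuous function bounded by $M$. This changes the integral by at most $4M\epsilon$. The product measures $a_n$ converge weakly to $a$ because their factors do, so the new integral tends to zero. Let $\epsilon\to0$ and then $M\to\infty$. ∎

**Part 1.** Weak continuity of $\tau$ makes $(b,u)\mapsto\int\tau(\cdot|x,u)b(dx)$ continuous. By Lemma 6.1, $R$ is weak-Feller. So are its powers, and so is $\eta$ by dominated convergence in (4).

If $c$ is bounded and continuous, so is $(b,u)\mapsto\int c(x,u)b(dx)$. The same then holds for $c_1$ and every $c_k$. A nonnegative lower semicontinuous $c$ is an increasing limit of such costs, and monotone convergence gives the remaining claim.

**Part 2.** Fix $i$ and bounded metrics on $\mathbb Y^i$ and $\mathbb U^i$. Let $\rho_0=0$. Let $\rho_{k+1}$ be the Wasserstein distance of order one on $\Xi^i_{k+1}$ for the ground metric $d_{\mathbb Y^i}+d_{\mathbb U^i}+\rho_k$. It metrizes the weak topology. We claim that for all $a\in\Xi^i_{k+1}$ and $\zeta\in\Xi^i_k$, there is $b\in\Xi^i_{k+1}$ with
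$$Tb=\zeta,\qquad \rho_{k+1}(a,b)\le\rho_k(Ta,\zeta).\tag{7}$$
The triples satisfying (7) form a compact set. Hence, once the claim holds for $k$, we can choose $b=L_k(a,\zeta)$ with $L_k$ Borel.

For $k=0$, take $b=a$. For $k\ge1$, glue $a$ to an optimal coupling of $Ta$ and $\zeta$. This gives $(y,u,a')\sim a$ and $(\hat y,\hat u,\zeta')\sim\zeta$ with
$$E\big[d(y,\hat y)+d(u,\hat u)+\rho_{k-1}(Ta',\zeta')\big]=\rho_k(Ta,\zeta).$$
The law $b$ of $(\hat y,\hat u,L_{k-1}(a',\zeta'))$ satisfies (7). Thus the compact fibres of $T$ vary continuously in the Hausdorff metric, and $A(\cdot)$ is continuous.

Embed each compact convex set $\Xi_k$ affinely and homeomorphically in a Hilbert space, using square-summably weighted integrals of countably many bounded continuous test functions against each $a^i$. Let $\Omega=\prod_{k\ge1}\Xi_k$. Let $\Lambda(s,\omega)$ be the point of $A(s)$ nearest to the coordinate $\omega_{\ell(\theta)+1}$. This point is unique because $A(s)$ is convex and compact. It is continuous by Berge's theorem, and $\Lambda(s,\Omega)=A(s)$.

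**Part 3.** Fix $i$ and distinct points $u',u''\in\mathbb U^i$. Choose a continuous $\chi:\mathbb U^i\to[0,1]$ with $\chi(u')=0$ and $\chi(u'')=1$, and let $c(x,u)=\chi(u^i)$. For Borel $E\subset\mathbb Y^i$, let $a_E\in\Xi_1$ be the plan in which Agent $i$ plays $u''$ on $E$ and $u'$ elsewhere, while the others play fixed actions. Then
$$\tilde c\big((\theta_0,\delta_x,*),a_E\big)=Q^i(E|x).$$
All the plans $a_E$ lie in one compact subset of $\Xi_1$. Joint continuity of $\tilde c$ thus gives $\sup_E|Q^i(E|x_n)-Q^i(E|x)|\to0$ whenever $x_n\to x$. So each $Q^i$, and hence $Q$, is continuous in total variation.

Now choose $\theta'$ with $\Pi(\theta_0,\theta')>0$, so that $\ell(\theta')\le1$. If $\ell(\theta')=0$, apply the constant plan $u$ at $(\theta_0,\delta_x,*)$. On the event $\{\theta_1=\theta'\}$, the next predictor is $\tau(\cdot|x,u)$. The weak-Feller property forces this to be continuous in $(x,u)$.

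If $\ell(\theta')=1$, let $c$ depend only on $x$. At clock state $\theta'$, predictor $\delta_x$ and constant plan $(u,u)$, the reduced cost is $\int c\,d\tau(\cdot|x,u)$. Its continuity for all bounded continuous $c\ge0$ is weak continuity of $\tau$. ∎

### 6.2 Compactness under coercive costs

**Lemma 6.2.** Let Assumptions 1.1 and 1.2(b) hold. Let $k\ge1$ and $M<\infty$, and let $C\subset\mathcal P(\mathbb X)$ and $L\subset\Xi_{k-1}$ be compact. Then the set
$$\{a\in\Xi_k:\ Ta\in L,\ \ c_k(z,a)\le M\text{ for some }z\in C\}$$
is relatively compact.

**Proof.** For a Borel set $E$ and $\delta>0$,
$$a(E)\le\int e^{1-p(z,y)/\delta}\,\psi(dy)+\delta^{-1}P_{z,a}(E).$$
The integral is continuous in $z$ by Lemma 6.1. It decreases to zero as $\delta\downarrow0$, because $p>0$. By Dini's theorem, the convergence is uniform on $C$. Hence any coordinate that is tight under the measures $P_{z,a}$ is also tight under the measures $a$. The law of $y$ under $a$ is fixed, so by Prokhorov's theorem it suffices to prove tightness of $u$ and $a'$.

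For $k=1$, this follows from $\int\kappa^i(u^i)\,dP_{z,a}\le M$.

Assume the lemma for $k$, and consider plans of length $k+1$. The law of $u$ under $a$ equals its law under $Ta\in L$, so $u$ is tight. Put $z'=F(z,y,u)$. Under $P_{z,a}$, the pair $(z',Ta')$ has law $R(\cdot|z,Ta)$. These laws lie in a compact set, since $R$ is weak-Feller. Given $\epsilon>0$, there are thus fixed compact sets $C'$ and $L'$ with
$$P_{z,a}(z'\in C',\ Ta'\in L')\ge1-\epsilon.$$
Since $Rc_k(z,a)\le M$, we also have $P_{z,a}(c_k(z',a')>M/\epsilon)\le\epsilon$. By the induction hypothesis, $a'$ lies in a fixed compact set with probability at least $1-2\epsilon$. ∎
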